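# Metric Entropy of the Smooth Euler Characteristic Transform: Sharp Bounds on Subspheres and Lower Bounds Beyond the Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Wang, Crawford, and Eloyan model random shapes on a space of tame subsets of a ball in $\mathbb R^d$ whose directional persistence diagrams have boundedly many points. They prove that the smooth Euler characteristic transform is $\frac12$-Hölder in the direction. For a fixed bound on the number of points, their estimates give metric entropy $O(\varepsilon^{-2(d-1)}\log(1/\varepsilon))$, whereas convex bodies have entropy of order only $\varepsilon^{-(d-1)}$. We show that the larger bound is close to the truth in high dimensions. For $d\ge4$, we construct topological balls with at most two persistence points in every direction whose entropy is at least of order $\varepsilon^{-2(d-3)}\log(1/\varepsilon)$. On every great subsphere of directions of positive dimension and codimension at least two, the Hölder bound is attained, including its logarithm. On subspheres of codimension one, it is attained up to logarithms if the number of persistence points may grow polylogarithmically. These results bound the sample size needed to test whether two distributions of shapes are equal. The exact exponent on the whole sphere is left open.

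## 1 Introduction

The Euler characteristic transform (Turner et al., 2014) records the Euler characteristic of the part of a shape lying in each half-space. Its integrated version, the smooth Euler characteristic transform (SECT; Crawford et al., 2020), turns shapes into functional data. Meng et al. (2022) gave this representation a probabilistic foundation. Their sample space $\mathcal S^M_{R,d}$ consists of tame compact sets in a ball of radius $R$ that have at most $M/d$ persistence points in each degree and each direction.

In this paper, we measure the size of that space. We (i) construct families of shapes that are much richer than the convex bodies, (ii) determine the metric entropy when the directions are restricted to a subsphere of codimension at least two, and (iii) derive the consequences for two-sample testing.

### 1.1 A Motivating Question

The main regularity result of Meng et al. (2022, Theorem 3.2) is that the SECT is $\frac12$-Hölder in the direction. It suggests describing a shape to accuracy $\varepsilon$ by its Euler curves on an $\varepsilon^2$-net of directions. That description treats the curves as unrelated to each other. For convex bodies it is very wasteful: convexity ties neighboring directions together and halves the exponent.

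A nonempty shape with only one persistence point in every direction has the transform of its convex hull, and hence is convex by injectivity (Ghrist et al., 2018; Curry et al., 2022). Bounding the number of persistence points is therefore a relaxation of convexity. This leads to our question: *Does such a bound tie the directions together as convexity does, or is Hölder continuity essentially all that it gives?*

### 1.2 Overview of Related Work

The entropy of convex bodies in the Hausdorff metric was found by Bronshtein (1976), following Dudley (1974). The Euler curves of a convex body are equivalent to its support function; see Gacías Franco (2026) for a recent account. To our knowledge, the resulting bound is the best previously available lower bound for the entropy of $\mathcal S^M_{R,d}$. An upper bound with twice the exponent follows from the estimates of Meng et al. (2022) by the net method of Kolmogorov and Tikhomirov (1959).

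Other quantitative studies concern different questions. Curry et al. (2022) and Fasy et al. (2025) bound the number of directions needed to represent a simplicial complex. Marsh and Beers (2023) prove stability of the transform for one-dimensional complexes, and Dłotko and Gurnari (2023) bound distances between Euler curves by distances between persistence diagrams.

Our constructions use two known ideas. The first is that a shallow vertex affects the Euler curves only in a small set of directions (Fasy et al., 2018; Curry et al., 2022). The second is to place polytopes in parallel subspaces and take their convex hull, as in the Cayley trick (Huber et al., 2000).

### 1.3 Overview of Contributions and Paper Organization

Fix $R$ and $M\ge2d$, and let $Y=R/\varepsilon^2$. The table gives the orders of the metric entropy as $Y\to\infty$.

| Directions | Convex bodies | Lower bound for $\mathcal S^M_{R,d}$ | Upper bound for $\mathcal S^M_{R,d}$ |
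|---|---|---|---|
| $\mathbb S^{k-1}$, $2\le k\le d-2$ | $Y^{(k-1)/2}$ | $Y^{k-1}\log Y$ | $Y^{k-1}\log Y$ |
| $\mathbb S^{d-1}$, $d\ge4$ | $Y^{(d-1)/2}$ | $Y^{d-3}\log Y$ | $Y^{d-1}\log Y$ |

Thus one additional persistence point doubles the exponent on these subspheres. On the whole sphere, the convex rate fails by at least a logarithm for $d=5$, and by a power for $d\ge6$. For $4\le k\le d-2$, we also determine the dependence on $M$.

A second construction gives the lower bound $Y^{d-2}$ when $M$ is of order $(\log Y)^{d-1}$. This exceeds the convex rate for every $d\ge4$. For such $d$, it is optimal up to logarithms, on the whole sphere, within the class of stacked shapes to which it belongs.

Section 2 fixes notation, and Section 3 introduces stacked shapes. Section 4 states the entropy bounds, Section 5 applies them to testing, and Section 6 concludes. The proofs are in the Appendix.

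## 2 Notations and Mathematical Preparations

Throughout, $M\ge2d$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write
$$Y=R/\varepsilon^2,\qquad X=M^2R/\varepsilon^2 .$$

**Shapes.** Fix an o-minimal structure containing the semialgebraic sets. For a compact definable set $K$ in the open ball $B(0,R)\subseteq\mathbb R^d$, put
$$\chi^\nu_t(K)=\chi\big(\{x\in K: x\cdot\nu\le t\}\big),\qquad \nu\in\mathbb S^{d-1},\ t\in[-R,R].$$
This is the convention of Meng et al. (2022) with $t$ shifted by $R$. We call a persistence point of positive persistence a *bar*. Bars are counted with the usual multiplicities, and essential classes die at $R$.

The set $K$ belongs to $\mathcal S^M_{R,d}$ if, for every $\nu$, the sublevel filtration of $x\mapsto x\cdot\nu$ on $K$ has at most $M/d$ bars in each of the degrees $0,\dots,d-1$ (Meng et al., 2022, Condition 3.1).

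**Lemma 2.1.** *Let $K\in\mathcal S^M_{R,d}$. Each curve $\chi^\nu(K)$ is almost everywhere a signed sum of at most $M$ indicators of intervals, and*
$$\|\chi^\nu(K)-\chi^{\nu'}(K)\|_{L^1}\le4MR\,\|\nu-\nu'\| .$$

**Metrics.** For a linear subspace $E\subseteq\mathbb R^d$ of dimension $k\ge2$, define
$$\rho_E(K,K')=\sup_{\nu\in\mathbb S^{d-1}\cap E}\|\chi^\nu(K)-\chi^\nu(K')\|_{L^2([-R,R])}.$$
For $E=\mathbb R^d$, this is the metric $\rho$ of Meng et al. (2022, Eq. (4.1)). Let $N(\varepsilon,\mathcal A,\rho_E)$ be the least number of sets of $\rho_E$-diameter at most $\varepsilon$ that cover $\mathcal A$, and put
$$H_k(\varepsilon)=\log N(\varepsilon,\mathcal S^M_{R,d},\rho_E).$$
By rotation invariance, this depends on $E$ only through $k$. It is nondecreasing in $k$. Dilating shapes by $\lambda$ multiplies $\rho_E^2$ by $\lambda$, so we may normalize $R$ in the proofs.

For nonempty compact convex sets, $\rho^2$ is the Hausdorff distance. Bronshtein's theorem states that the convex subsets of the unit ball have entropy of order $s^{-(d-1)/2}$ at Hausdorff accuracy $s\to0$. Applied to projections onto $E$, it gives the second column of the table.

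**The SECT.** The derivative of $\operatorname{SECT}(K)(\nu)\in\mathcal H=H^1_0([-R,R])$ is $\chi^\nu(K)$ minus its mean. Hence distances between SECTs in $C(\mathbb S^{d-1}\cap E;\mathcal H)$ are at most $\rho_E$. For shapes in $B(0,R/2)$, the Euler curves vanish on a quarter of $[-R,R]$, and the Cauchy–Schwarz inequality shows that these distances are at least $\rho_E/2$. All entropy bounds below therefore also hold for the image of the SECT.

## 3 Stacked Shapes

Our examples are assembled from convex pieces, which lets us count their bars directly. For a nonempty compact set $Q$, write $\underline h_Q(\nu)=\min_{x\in Q}x\cdot\nu$.

**Definition 3.1.** A *stacked shape* is a union $K=Q_0\cup\dots\cup Q_L$ of convex polytopes such that each
$$F_i=Q_i\cap(Q_0\cup\dots\cup Q_{i-1}),\qquad 1\le i\le L,$$
is nonempty and convex. We call $Q_0$ the *base* and the other $Q_i$ the *pieces*. A piece is *active* in direction $\nu$ if $\underline h_{Q_i}(\nu)<\underline h_{F_i}(\nu)$.

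**Lemma 3.1.** *A stacked shape satisfies*
$$\chi^\nu_t(K)=\mathbf 1\{t\ge\underline h_{Q_0}(\nu)\}+\sum_{i=1}^L\mathbf 1\{\underline h_{Q_i}(\nu)\le t<\underline h_{F_i}(\nu)\}.\tag{3.1}$$
*It has no bars of positive degree. If $a$ pieces are active in direction $\nu$, it has at most $a+1$ bars in that direction.*

Let $\mathcal T^M_{R,d}$ be the class of stacked shapes in $B(0,R)$ with two properties:

- at most $M/d-1$ pieces are active in any direction;
- $Q_i$ and $F_i$ have at most $2^d$ vertices for every $i\ge1$.

The base and the number of pieces are unrestricted. By Lemma 3.1, $\mathcal T^M_{R,d}\subseteq\mathcal S^M_{R,d}$.

## 4 Metric Entropy of the SECT

We begin with the bound that follows from continuity in the direction.

**Theorem 4.1.** *Let $2\le k\le d$ and $X\ge2$. Then $H_k(\varepsilon)\le CMX^{k-1}\log X$. If $k\ge4$, then $H_k(\varepsilon)\le CX^{k-1}\log X$.*

The proof uses only Lemma 2.1. Our main result shows that no other property of the shapes can improve the order in $\varepsilon$ when $k\le d-2$.

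**Theorem 4.2.** *Let $2\le k\le d-2$ and $X\ge C$. Then $\mathcal S^M_{R,d}$ contains at least $\exp(cX^{k-1}\log X)$ polyhedra whose pairwise $\rho_E$-distances exceed $\varepsilon$. They are homeomorphic to the closed $d$-ball and have bars only in degree zero. In particular, for $M=2d$ they have at most two bars in every direction of $\mathbb S^{d-1}$.*

The construction starts from flat pyramids in $E$ of width about $1$ and height $1/\Delta$. Each is active only on a cap of directions of radius about $1/\Delta$, so there is room on the sphere for about $\Delta^{k-1}$ of them. The difficulty is that their bases cross in $E$, and that a free-standing base would create bars in every direction. Two extra coordinates solve both problems, because they allow all the bases to be disjoint faces of one convex polytope.

**Corollary 4.1.** *Let $X\ge C$.*

*(i) If $4\le k\le d-2$, then*
$$c\,X^{k-1}\log X\le H_k(\varepsilon)\le C\,X^{k-1}\log X .$$
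*If $k\in\{2,3\}$ and $k\le d-2$, the same holds with $CM$ in place of $C$.*

*(ii) If $d\ge4$, then*
$$c\,X^{d-3}\log X\le\log N(\varepsilon,\mathcal S^M_{R,d},\rho)\le C\,X^{d-1}\log X .$$

This follows from the two theorems and $H_d\ge H_{d-2}$. The lower bound in (ii) also holds when the supremum over directions in $\rho$ is replaced by a quadratic mean (Remark A.1).

With only one extra coordinate, we separate the bases through a hierarchy of small rotations. Each level of the hierarchy costs additional bars.

**Theorem 4.3.** *Let $d\ge3$ and $\dim E=d-1$.*

*(i) If $Y\ge C$ and $M\ge C(\log Y)^{d-1}$, then*
$$\log N(\varepsilon,\mathcal T^M_{R,d},\rho_E)\ge c\,Y^{d-2}.$$

*(ii) For $0<\eta<1$, there are $c_\eta,C_\eta>0$, depending only on $d$ and $\eta$, such that $Y\ge C_\eta$ and $M\ge C_\eta\log Y$ imply*
$$\log N(\varepsilon,\mathcal T^M_{R,d},\rho_E)\ge c_\eta Y^{d-2-\eta}.$$

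Part (i) matches Theorem 4.1 for $k=d-1$, up to powers of $\log Y$, when $M$ is polylogarithmic. Part (ii) restricts possible improvements for fixed $M$. If $H_d(\varepsilon)\le A(M)Y^s$ for all $Y\ge2$ and some $s<d-2$, then $A(M)$ grows at least exponentially in $M$. To see this, choose $\eta<d-2-s$ and take $Y=\exp(M/C_\eta)$.

For stacked shapes, the remaining dimension of the sphere adds nothing to the exponent.

**Theorem 4.4.** *If $d\ge4$ and $X\ge2$, then*
$$\log N(\varepsilon,\mathcal T^M_{R,d},\rho)\le CM\,X^{d-2}\log X .$$

The reason is that a piece of given depth which is active in very few directions must occupy a definite volume, and the pieces occupy disjoint volumes.

## 5 Testing Hypotheses on Shapes

Meng et al. (2022, Eq. (5.1)) consider the null hypothesis
$$H_0^*:\ \mathbb P^{(1)}=\mathbb P^{(2)}$$
for two Borel distributions on $(\mathcal S^M_{R,d},\rho)$, and they test it through the mean SECTs. We ask how many shapes are needed to detect every alternative of a given size.

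Let $W_E$ be the 1-Wasserstein distance with cost $\rho_E$, where $\dim E=k$. Consider tests that observe two independent i.i.d. samples of $n$ complete shapes. Let $n_k(\varepsilon)$ be the least $n$ for which some test has level at most $1/4$ under $H_0^*$ and power at least $3/4$ whenever $W_E(\mathbb P^{(1)},\mathbb P^{(2)})\ge\varepsilon$.

**Theorem 5.1.** *For $2\le k\le d$ and $X\ge2$,*
$$\tfrac12H_k(4\varepsilon)-1\le\log n_k(\varepsilon)\le H_k(\varepsilon/2)+\log X+C .$$
*Consequently, for $X\ge C$, the quantity $\log n_k(\varepsilon)$ is of order $X^{k-1}\log X$ when $4\le k\le d-2$, and*
$$c\,X^{d-3}\log X\le\log n_d(\varepsilon)\le C\,X^{d-1}\log X\qquad\text{when }d\ge4 .$$

The reduction from testing to entropy is standard, and its lower half is the birthday argument from uniformity testing (see Paninski, 2008). For distributions on convex bodies, the same argument gives a logarithmic sample size of order $Y^{(d-1)/2}$.

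## 6 Conclusions and Discussions

In high dimensions, a bound on the number of persistence points is a much weaker restriction than convexity, even when the bound is two. On subspheres of codimension at least two, the continuity estimate of Meng et al. (2022) already yields the correct entropy. On the whole sphere, its exponent $d-1$ in $Y$ can be lowered by at most two. It can be lowered by at most one if the constant is to depend polynomially on $M$.

We have not determined the exponent of $\mathcal S^M_{R,d}$ on the whole sphere, and we do not improve on the convex exponent there for $d\le3$. Theorem 4.4 suggests that $d-2$ is correct for $d\ge4$ and polylogarithmic $M$, but its proof needs a decomposition into convex pieces. We also do not know whether the growth of $M$ in Theorem 4.3 is necessary.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

Almost everywhere, the Euler curve is the sum of the indicators of the bars, with signs given by the parity of their degrees. There are at most $M$ bars.

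The height functions for $\nu$ and $\nu'$ differ by at most $s=R\|\nu-\nu'\|$ on $K$. The stability theorem of Cohen-Steiner et al. (2007) bounds the bottleneck distance between the diagrams of two tame functions by their uniform distance. In each degree it therefore gives a matching, with the diagonal allowed, that moves endpoints by at most $s$. At most $2M$ matched pairs involve a bar, and each contributes at most $2s$ to the $L^1$ distance. ∎

### A.2 Proof of Lemma 3.1

The claims are clear for the base. Suppose that $Q$ is attached to $K$ along $F=K\cap Q$, and denote sublevel sets in direction $\nu$ by a subscript $t$. There are three cases.

- If $t<\underline h_Q(\nu)$, then $(K\cup Q)_t=K_t$.
- If $\underline h_Q(\nu)\le t<\underline h_F(\nu)$, then $(K\cup Q)_t$ is the disjoint union of $K_t$ and the nonempty convex set $Q_t$.
- If $t\ge\underline h_F(\nu)$, then $Q_t$ and $F_t$ are nonempty and convex. By Mayer–Vietoris, the inclusion $K_t\subseteq(K\cup Q)_t$ induces isomorphisms on homology.

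Induction gives Eq. (3.1) and the vanishing of homology in positive degrees.

The degree-zero persistence module of $K\cup Q$ is generated by the images of the generators for $K$ and, if $Q$ is active, by the class of one lowest point of $Q$. The final module thus has at most $a+1$ generators, and hence at most $a+1$ bars. ∎

### A.3 Proof of Theorem 4.1

Take $R=1$ and $m=k-1$. For $s\le1$, the unit sphere of $E$ has an $s$-net with at most $Cs^{-m}$ points. We assign a finite record to each shape so that shapes with the same record are within distance $\varepsilon$.

**The first bound.** Let $s=1/(20X)$. In each direction of an $s$-net, record the signs of the intervals in Lemma 2.1, and record their endpoints to accuracy $s$. The logarithm of the number of records is at most $CMX^m\log X$.

For two shapes with the same record, the Euler curves in any direction of $E$ differ by at most $2Ms+8Ms$ in $L^1$ and by at most $2M$ in $L^\infty$. Hence $\rho_E^2\le20M^2s=\varepsilon^2$.

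**The second bound.** We apply the usual sparse approximation of an $\ell^1$ ball (see Carl, 1985) at each scale. Let $b_j(\nu)$ be the vector of orthonormal Haar coefficients of $\chi^\nu(K)/M$ at level $j\ge0$, with the constant function included in level $0$. The indicator of an interval has at most two nonzero coefficients at each level. Lemma 2.1 therefore gives
$$\|b_j(\nu)\|_1\le3\cdot2^{-j/2},\qquad\|b_j(\nu)-b_j(\nu')\|_1\le8\cdot2^{j/2}\|\nu-\nu'\| .\tag{A.1}$$

Fix $J\ge1$. For $j=J-i$ with $0\le i\le J$, put $u_j=2^{-J/2}(1+i)^{-2}$. In each direction of a $2^{-j/2}u_j$-net, record the coordinates of $b_j$ rounded toward zero to multiples of $q_j=2^{j/2}u_j^2$. The squared $\ell^2$ rounding error is at most $q_j\|b_j\|_1\le3u_j^2$.

For two shapes with the same record, the level-$j$ vectors therefore differ by at most $20u_j$ in $\ell^2$, in every direction of $E$. By Eq. (A.1), the levels above $J$ contribute at most $C2^{-J/2}$. Thus $\rho_E/M\le C2^{-J/2}$, which is at most $\varepsilon/M$ for some $J$ with $2^J\le CX$.

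It remains to count the records. Each rounded vector is $q_j$ times an integer vector with at most $2^{J+1}$ coordinates and $\ell^1$ norm at most $3\cdot2^i(1+i)^4$. The logarithm of the number of such vectors is at most $CJ2^i(1+i)^4$. The net at this level has at most $C2^{Jm-im/2}(1+i)^{2m}$ points. The logarithm of the number of records is therefore at most
$$CJ\,2^{Jm}\sum_{i\ge0}2^{-i(m/2-1)}(1+i)^{2m+4}.$$
The series converges for $m\ge3$. ∎

### A.4 Proof of Theorem 4.2

We work in $E\times\mathbb R^2\subseteq\mathbb R^d$ and rescale at the end. Put $a=\lfloor M/d\rfloor-1$, so that $a\ge M/(3d)$. Let $\Delta\ge2$ be an integer.

**Step 1: Pyramids.** Choose unit vectors $\omega_1,\dots,\omega_\Gamma\in E$ with pairwise angles at least $2/\Delta$, where $\Gamma\ge c\Delta^{k-1}$. Fix an orthonormal basis of each $E\cap\omega_i^\perp$, and let $D_i$ be the cube $[-1,1]^{k-1}$ in that basis. For $1\le l\le\Delta$, define
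$$F_{il}=\frac l\Delta\,\omega_i+D_i,\qquad Q_{il}=\operatorname{conv}\Big(F_{il}\cup\Big\{\frac{l-1}\Delta\,\omega_i\Big\}\Big).$$

Write a vector of $E$ as $\alpha\omega_i+p$ with $p\perp\omega_i$. The corresponding linear function has minimum $\alpha l/\Delta-\|p\|_1$ on $F_{il}$, and value $\alpha(l-1)/\Delta$ at the apex. The apex is strictly lower exactly when
$$\|p\|_1<\alpha/\Delta .\tag{A.2}$$
This forces the vector to be nonzero and to make an angle smaller than $1/\Delta$ with $\omega_i$. Hence each vector of $E$ satisfies Eq. (A.2) for at most one $i$.

**Step 2: The base.** Choose distinct points $y_{ilb}$ on the unit circle of $\mathbb R^2$, for $i\le\Gamma$, $l\le\Delta$, and $b\le a$. Let
$$P=\operatorname{conv}\bigcup_{i,l,b}\big(F_{il}\times\{y_{ilb}\}\big).$$
Every point of the circle is an extreme point of the disc. Therefore
$$P\cap(E\times\{y_{ilb}\})=F_{il}\times\{y_{ilb}\}.\tag{A.3}$$

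**Step 3: The shapes.** For each word $w\in\{1,\dots,\Delta\}^\Gamma$, put
$$K_w=P\cup\bigcup_{i=1}^\Gamma\bigcup_{b=1}^a\big(Q_{i,w_i}\times\{y_{i,w_i,b}\}\big).$$
The pieces are pairwise disjoint, and Eq. (A.3) shows that $K_w$ is stacked.

A piece with index $i$ is active in a direction $\nu\in\mathbb S^{d-1}$ exactly when the $E$-component of $\nu$ satisfies Eq. (A.2). Thus at most $a$ pieces are active in any direction. By Lemma 3.1, there are at most $a+1\le M/d$ bars, all in degree zero.

Suppose that $w_i\ne w_i'$. By Eq. (3.1), the Euler curves of $K_w$ and $K_{w'}$ in direction $\omega_i$ differ by $a$ in absolute value on two disjoint intervals of length $1/\Delta$. Hence
$$\rho_E(K_w,K_{w'})^2\ge2a^2/\Delta .$$

Every point of these shapes has squared norm at most $k+1<d$. Dilate by $R/\sqrt d$ and choose $\Delta=\lfloor X/(9d^{5/2})\rfloor$. The shapes then belong to $\mathcal S^M_{R,d}$, and their squared distances are at least $2\varepsilon^2$. For $X\ge C$, the logarithm of their number is
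$$\Gamma\log\Delta\ge cX^{k-1}\log X .$$

**Step 4: Thickening to balls.** For a set $A$, write $A^s=A+[-s,s]^d$. For small $s>0$, the set $K_w^s$ lies in $B(0,R)$, and its thickened pieces remain pairwise disjoint.

If $Q$ was attached along $F$, then $Q^s\cap P^s$ is convex and contains $F^s$. So $K_w^s$ is stacked, and $Q^s$ is active only in directions where $Q$ was active. The bound on the bars is therefore preserved. As $s\downarrow0$, the sets $Q^s\cap P^s$ decrease to $F$. By Eq. (3.1), the Euler curves in the finitely many directions $\omega_i$ converge in $L^2$. The pairwise distances thus exceed $\varepsilon$ for small $s$.

To see that $K_w^s$ is a ball, choose an interior point of each $Q^s\cap P^s$. Let $r_Q$ and $r_P$ be the radial functions of $Q^s$ and $P^s$ about that point. Radial scaling by $\min\{1,r_P/r_Q\}$ maps $Q^s$ homeomorphically onto $Q^s\cap P^s$. It fixes every point of $Q^s$ in the closure of $P^s\setminus Q^s$. Apply this map on each piece and the identity elsewhere. The result is a continuous bijection from the compact set $K_w^s$ onto the convex body $P^s$, and hence a homeomorphism. ∎

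**Remark A.1.** The shapes of Step 3 are also well separated on average. A Hamming ball of radius $\Gamma/2$ contains at most $2^\Gamma\Delta^{\Gamma/2}$ words. Greedy selection therefore gives at least $(\sqrt\Delta/2)^\Gamma$ words that differ pairwise in at least $\Gamma/2$ places.

For each such place $i$, consider the directions whose $E$-component satisfies $\alpha\ge1/2$ and $\|p\|_1\le\alpha/(2\Delta)$. These sets of directions are disjoint and have measure at least $c\Delta^{-(k-1)}$. On them, the squared $L^2$ distance before dilation is at least $a^2/(2\Delta)$. Its average over $\mathbb S^{d-1}$ is thus at least $ca^2/\Delta$.

### A.5 Proof of Theorem 4.3

Put $m=d-2$, and use coordinates $(x,z,y)\in\mathbb R^m\times\mathbb R\times\mathbb R$ with $E=\{y=0\}$. Fix an integer $J\ge2$ and $0<\kappa\le1/2$. Let $r_j=(1-\kappa)^j$.

**Step 1: A tree of affine functions.** Consider words $\alpha=(\sigma_1,\dots,\sigma_j)$ with $0\le j\le J$ and letters in $\{-1,1\}^m$. Set $\ell_\emptyset=0$. If $\alpha$ has length $j$ and parent $\beta=(\sigma_1,\dots,\sigma_{j-1})$, set
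$$\ell_\alpha(x)=\ell_\beta(x)+2^{-j}(\sigma_j\cdot x+2mr_{j-1}).$$
Then
$$0<\ell_\alpha-\ell_\beta\le3m2^{-j}r_{j-1}\qquad\text{on }[-r_{j-1},r_{j-1}]^m .\tag{A.4}$$
The gradient of $\ell_\alpha$ is $p_\alpha=\sum_{i\le j}2^{-i}\sigma_i$. The gradients of distinct words of length $j$ are at least $2^{1-j}$ apart in the maximum norm.

Let $G_\alpha\subseteq E$ be the graph of $\ell_\alpha$ over $[-r_j,r_j]^m$. Choose nondegenerate closed intervals $I_\alpha$, with $I_\emptyset=[0,1]$, so that the children of each word receive disjoint subintervals of its interval.

**Step 2: Stacking.** Take the base $Q_\emptyset=[-1,1]^m\times[-1,0]\times[0,1]$. In order of increasing word length, attach
$$Q_\alpha=\operatorname{conv}(G_\beta\cup G_\alpha)\times I_\alpha ,$$
where $\beta$ is the parent of $\alpha$. By Eq. (A.4), this piece lies in $\{\ell_\beta\le z\le\ell_\alpha\}$ and meets $\{z=\ell_\beta\}$ exactly in $G_\beta\times I_\alpha\subseteq Q_\beta$.

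The only earlier polytopes whose $y$-ranges meet $I_\alpha$ belong to ancestors of $\alpha$. Over $[-r_{j-1},r_{j-1}]^m$, they lie in $\{z\le\ell_\beta\}$. Hence $Q_\alpha$ is attached exactly along the convex set $G_\beta\times I_\alpha$. Both polytopes have at most $2^d$ vertices.

**Step 3: Active pieces.** Activity does not depend on the $y$-component of the direction. Every point of $G_\alpha$ lies directly above a point of $G_\beta$, so $Q_\alpha$ is inactive when the $z$-component is nonnegative.

Otherwise, rescale the $E$-component to $(p,-1)$. The minimum of $p\cdot x-z$ on $G_\beta$ is
$$-\ell_\beta(0)-r_{j-1}\|p-p_\beta\|_1 .$$
By Eq. (A.4), its minimum on $G_\alpha$ is at least
$$-\ell_\beta(0)-r_j\|p-p_\beta\|_1-3m2^{-j}r_{j-1}.$$
Since $r_{j-1}-r_j=\kappa r_{j-1}$, activity implies $\|p-p_\beta\|_1<3m2^{-j}/\kappa$. By the separation of the gradients, at most $C\kappa^{-m}$ pieces of each level are active in any direction.

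**Step 4: Optional pieces.** For each word $\alpha$ of length $J$, we may attach or omit the piece
$$\operatorname{conv}\big(G_\alpha\cup\{(0,\ \ell_\alpha(0)+2^{-J}r_J)\}\big)\times I_\alpha .$$
As in Step 2, it is attached along $G_\alpha\times I_\alpha$. It is active exactly when the $z$-component is negative and $\|p-p_\alpha\|_1<2^{-J}$. These sets of directions are disjoint. In the unit direction proportional to $(p_\alpha,-1,0)$, the piece contributes to Eq. (3.1) an interval of length at least $2^{-J}r_J/\sqrt d$.

There are $2^{mJ}$ independent choices, and all the resulting shapes lie in $B(0,5d)$. After dilation, we obtain
$$\log N(\varepsilon,\mathcal T^M_{R,d},\rho_E)\ge2^{mJ}\log2$$
whenever $M\ge C\kappa^{-m}J$ and $2^J/r_J\le cY$.

For (i), take $\kappa=1/J$, so that $r_J\ge1/4$, and take the largest $J$ with $4\cdot2^J\le cY$.

For (ii), fix $\kappa$ so small that
$$\frac{m\log2}{\log\big(2/(1-\kappa)\big)}\ge m-\eta ,$$
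and take the largest $J$ with $(2/(1-\kappa))^J\le cY$. ∎

### A.6 Proof of Theorem 4.4

**Lemma A.1.** *Let $F\subseteq Q\subseteq B(0,1)$ be nonempty compact convex sets at Hausdorff distance $h>0$. Let $V$ be the volume of $Q\setminus F$, and let $\theta$ be the normalized spherical measure of $\{\nu:\underline h_Q(\nu)<\underline h_F(\nu)\}$. Then*
$$\theta\ge ch^{d-2}\qquad\text{or}\qquad\theta V\ge ch^d .$$

*Proof.* Choose $v\in Q$ at distance $h$ from $F$. Take orthonormal coordinates $(x,z)\in\mathbb R^{d-1}\times\mathbb R$ in which the point of $F$ nearest to $v$ is the origin and $v=(0,h)$. Then $F\subseteq\{z\le0\}$. Put
$$W=\operatorname{conv}(F\cup\{v\})\cap\{z=0\}.$$
This convex set contains the origin. The pyramid over $W$ with apex $v$, with its base removed, lies in $Q\setminus F$. Hence $V\ge h\operatorname{vol}_{d-1}(W)/d$.

Choose $x_1,\dots,x_{d-1}\in W$ successively, with $x_j$ at the greatest possible distance $r_j\le2$ from the linear span of its predecessors. Orthonormalize these vectors, completing the basis arbitrarily if some $r_j$ vanish. In this basis,
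$$W\subseteq\prod_j[-r_j,r_j],\qquad\operatorname{vol}_{d-1}(W)\ge\frac1{(d-1)!}\prod_jr_j .$$

Suppose that $|p_j|<\min\{1,h/r_j\}/d$ for all $j$, where $h/0=\infty$. Then $p\cdot x+z$ equals $h$ at $v$ and is smaller than $h$ on $W$. Every segment from $v$ to $F$ meets $W$, so this function is also smaller than $h$ on $F$. Thus the direction of $-(p,1)$ is counted in $\theta$, and
$$\theta\ge c\prod_{j=1}^{d-1}\min\{1,h/r_j\}.$$

Each factor is at least $h/2$. If some $r_j\le h$, one factor equals $1$, and $\theta\ge ch^{d-2}$. Otherwise $\theta\ge ch^{d-1}/\prod_jr_j$, which gives $\theta V\ge ch^d$. ∎

*Proof of Theorem 4.4.* Take $R=1$ and $s=1/(14X)$. Fix a stacking of $K\in\mathcal T^M_{R,d}$, and let $h_i$, $\theta_i$, and $V_i$ be the quantities of Lemma A.1 for $F_i\subseteq Q_i$.

The bound on active pieces gives $\sum_i\theta_i\le M$. The sets $Q_i\setminus F_i$ are disjoint, so $\sum_iV_i\le C$. By Cauchy–Schwarz, $\sum_i\sqrt{\theta_iV_i}\le C\sqrt M$. Lemma A.1 and $d\ge4$ now yield
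$$\#\{i:h_i\ge s\}\le CMs^{-(d-2)}+C\sqrt M\,s^{-d/2}\le CMs^{-(d-2)}.$$

For each piece with $h_i\ge s$, record the vertices of $Q_i$ and $F_i$ to accuracy $s$. Record the base to Hausdorff accuracy $s$, using Bronshtein's theorem. The logarithm of the number of records is at most
$$CMs^{-(d-2)}\log(1/s)+Cs^{-(d-1)/2}\le CMX^{d-2}\log X .$$

Take two shapes with the same record, fix a direction, and compare their Euler curves in $L^1$ using Eq. (3.1).

- The bases contribute at most $s$.
- The unrecorded pieces contribute at most $2Ms$, since at most $2M$ are active and each gives an interval shorter than $s$.
- The recorded pieces come in matched pairs. At most $2M$ pairs have an active member, and each contributes at most $2s$.

The total is at most $7Ms$. The curves differ by at most $2M$ pointwise, so $\rho^2\le14M^2s=\varepsilon^2$. ∎

### A.7 Proof of Theorem 5.1

**Lower bound.** A maximal family of shapes with pairwise distances at least $2\varepsilon$ has at least $e^{H_k(4\varepsilon)}$ members. If it has only one, there is nothing to prove. Otherwise, take a subfamily of even size $2A$ with $A\ge e^{H_k(4\varepsilon)}/3$.

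Let $\mathbb P$ be uniform on this subfamily, and let $\mathbb P_S$ be uniform on a subset $S$ of size $A$. Every coupling of these laws moves at least half the mass by at least $2\varepsilon$. Hence $W_E(\mathbb P,\mathbb P_S)\ge\varepsilon$.

Compare the null pair $(\mathbb P,\mathbb P)$ with the alternative $(\mathbb P,\mathbb P_S)$ for a uniformly random $S$. In both cases, the second sample has a repetition with probability at most $n^2/(2A)$. Given no repetition, it is uniform on the ordered $n$-tuples of distinct members of the subfamily. The two laws of the data are therefore within $n^2/(2A)$ in total variation. The required level and power force this distance to be at least $1/2$, so $n\ge\sqrt A$.

**Upper bound.** Partition $\mathcal S^M_{R,d}$ into $N=e^{H_k(\varepsilon/2)}$ Borel sets of diameter at most $\varepsilon/2$. Let $\pi^{(1)}$ and $\pi^{(2)}$ be the vectors of cell probabilities. The whole space has diameter at most $D=2M\sqrt{2R}$. Coupling as much mass as possible within cells gives
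$$W_E(\mathbb P^{(1)},\mathbb P^{(2)})\le\frac\varepsilon2+\frac D2\,\|\pi^{(1)}-\pi^{(2)}\|_1 .$$
Under the alternative, it follows that $\|\pi^{(1)}-\pi^{(2)}\|_1\ge\varepsilon/D$.

Reject when the two vectors of empirical cell frequencies are at least $\varepsilon/(2D)$ apart in $\ell^1$. Each has expected $\ell^1$ error at most $\sqrt{N/n}$. By Markov's inequality, both error probabilities are at most $4D\sqrt{N/n}/\varepsilon$. This is at most $1/4$ when $n\ge2048NX$.

The remaining assertions follow from Corollary 4.1. ∎
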